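# LIMITS TO THE STABILITY OF SUPPORT SEPARATION FOR BOUNDED SETS, WITH AN APPLICATION TO SURROGATE REVERSE DUALITY

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonempty bounded closed convex subset of an infinite-dimensional real Banach space $X$. How regularly can a norm-one functional $\varphi$ with $\varphi(x)=\sup\varphi(A)$ depend on the point $x\notin A$? A continuous choice always exists. On bounded sets at positive distance from $A$, we prove that the best Hölder exponent in $L_p$, $1<p<2$, is exactly $p-1$, and that in $c_0$ and $C(K)$ even uniform continuity cannot be achieved. Both obstructions hold for every such $A$, including a single point, and occur on every sufficiently large sphere centred in $A$. The results are applied to the dual solutions of a reverse convex problem.

## 1. INTRODUCTION

Surrogate reverse duality replaces the complement of a convex set by a family of hyperplanes. It rests on the following support separation theorem.

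*If $A$ is a nonempty bounded closed convex subset of a space $X$ of dimension at least two and $x\notin A$, then $\varphi(x)=\sup\varphi(A)$ for some nonzero $\varphi\in X^*$.*

For normed spaces this goes back to I. Singer [2, 3]. Tran Quoc Chien [1, Theorem 2.1] proved it in Hausdorff locally convex spaces. These results treat one point at a time. Since $\varphi$ is the dual variable attached to $x$, we ask how far they can be strengthened in the following direction.

*If $X$ is a Banach space and $\|\varphi\|=1$, what is the best modulus of continuity with which $\varphi$ can be chosen as a function of $x$?*

In odd finite dimension the hairy ball theorem excludes a continuous choice. In infinite dimension one might expect no obstruction, because Benyamini and Sternfeld [4] showed that the sphere is then a Lipschitz retract of the ball. We use their theorem to obtain a continuous choice in every infinite-dimensional Banach space. In $p$-smooth spaces we obtain a $(p-1)$-Hölder choice on bounded sets at positive distance from $A$ (Theorem 2.4).

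Our main results are two lower bounds. They concern arbitrary maps $\theta$ from the unit sphere of $X$ to that of $X^*$ satisfying only
$$\langle\theta(x),x\rangle\ge0. \tag{1.1}$$

Theorem 2.7 is an infinite-dimensional hairy ball theorem: on $c_0$ and on infinite-dimensional $C(K)$, no such map is uniformly continuous.

The principal result is Theorem 2.10. On infinite-dimensional $L_p$, $1<p<2$, every modulus of such a map is at least a constant multiple of $t^{p-1}$ near zero. The same holds in every space of nontrivial type and cotype $q$ which contains the spaces $\ell_p^n$ uniformly, provided $1/p+1/q>1$.

Three examples mark the limits of this theorem. It fails whenever $1/p+1/q\le1$. It fails in $L_1[0,1]$, where a point has a Lipschitz choice. It also fails in $L_p[0,1]$ if the zero in (1.1) is replaced by any negative number.

The last section applies the results to duality and compares them with earlier work.

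## 2. STABLE SUPPORT SEPARATION THEOREMS

Throughout, $X$ is an infinite-dimensional real Banach space with closed unit ball $B_X$ and unit sphere $S_X$. The set $A\subset X$ is nonempty, bounded, closed and convex, and $s_A(f)=\sup f(A)$ for $f\in X^*$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. Thus $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. A map $F$ is *$\omega$-continuous* if $\|F(x)-F(y)\|\le C\omega(\|x-y\|)$ for some constant $C$. Every bounded uniformly continuous map is $\omega$-continuous for some modulus.

**2.1. Definition.** A *support separator* of $A$ on $U\subset X\setminus A$ is a map $\varphi:U\to S_{X^*}$ such that
$$\langle\varphi(x),x\rangle=s_A(\varphi(x))\qquad\forall x\in U.$$
The set $A$ is *$\omega$-stable* if it has an $\omega$-continuous support separator on every bounded set at positive distance from $A$.

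A map $\theta:S_X\to S_{X^*}$ satisfying (1.1) is an *outward field*. It is a *cotangent field* if equality always holds.

A singleton is $\omega$-stable exactly when $X$ has an $\omega$-continuous cotangent field. For general $A$, let $a\in A$ and $R>\operatorname{diam}A$. Since $s_A(f)\ge\langle f,a\rangle$, every support separator on $a+RS_X$ gives an outward field
$$\theta(x)=\varphi(a+Rx). \tag{2.1}$$

We begin with existence.

**2.2. Lemma.** Let $\nu_0:S_X\to X^*$ satisfy $\langle\nu_0(x),x\rangle=1$. If $\nu_0$ is continuous, or $\alpha$-Hölder with $0<\alpha\le1$, then $X$ has a cotangent field with the same property.

Proof. Write $X^*=\mathbb R\oplus Z$, where $Z$ is a closed hyperplane, and use the equivalent norm $|(t,y)|=\max\{|t|,\|y\|\}$. By [4], the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of its unit ball. Hence there is a Lipschitz map $r:Z\to S_Z$ with $r(y)=y/\|y\|$ for $\|y\|\ge1$. For $|(t,y)|=2$ put
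$$w(t,y)=(-\|y\|,\ t\,r(y)).$$

We claim that $|w(t,y)-\lambda(t,y)|\ge1$ for all real $\lambda$. If $\|y\|\ge1$, the squared norms of the two components add up to $(1+\lambda^2)(t^2+\|y\|^2)\ge4$. If $\|y\|<1$, then $|t|=2$. In this case the first component has modulus at least $1$ when $|\lambda|\ge1$, and the second has norm at least $1$ when $|\lambda|\le1$.

Extend $w$ to be constant on open rays from the origin. It is bounded and Lipschitz on $\{f:\|f\|\ge1\}$, which contains the range of $\nu_0$. The functional
$$w(\nu_0(x))-\langle w(\nu_0(x)),x\rangle\,\nu_0(x)$$
vanishes at $x$, and its norm is bounded below by the claim. Normalizing it gives the field. □

The next lemma is a quantitative form of the intermediate value argument in [1, Theorem 2.1].

**2.3. Lemma.** Fix $a\in A$ and $M,\delta>0$. Let $W(M,\delta)$ consist of the triples $(x,f,g)\in X\times B_{X^*}\times S_{X^*}$ with
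$$\|x-a\|\le M,\qquad \langle f,x\rangle-s_A(f)\ge\delta,\qquad\langle g,x-a\rangle=0.$$
For each such triple, the segment $[f,g]$ contains exactly one $h$ with $\langle h,x\rangle=s_A(h)$. It is nonzero, and $h/\|h\|$ is a Lipschitz function on $W(M,\delta)$.

Proof. Put $h_t=(1-t)f+tg$ and $G(t)=s_A(h_t)-\langle h_t,x\rangle$. The function $G$ is continuous and convex, with $G(0)\le-\delta$ and $G(1)\ge0$. It therefore has a unique zero $t_0\in(0,1]$, and convexity gives
$$|G(t)|\ge\delta|t-t_0|\qquad(0\le t\le1).$$
Since $A$ is bounded, $G(t)$ is Lipschitz in the triple, uniformly in $t$. Hence $t_0$ and $h_{t_0}$ are Lipschitz in the triple.

Finally, $\langle h_t,x-a\rangle\ge(1-t)\delta$ and $\|h_t\|\ge2t-1$. Thus $\|h_t\|\ge\min\{\delta/(3M),1/3\}$, and normalization preserves the Lipschitz property. □

For $1<p\le2$, we call $X$ *$p$-smooth* if it has an equivalent norm satisfying
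$$|x+h|^p+|x-h|^p\le2|x|^p+K|h|^p \tag{2.2}$$
for some constant $K$. For $1<p<\infty$, the space $L_p(\mu)$ is $\min\{p,2\}$-smooth (see [5]).

**2.4. Theorem.** The set $A$ has a continuous support separator on $X\setminus A$. If $X$ is $p$-smooth, then $A$ is $t^{p-1}$-stable.

Proof. The separation theorem, a locally finite partition of unity and the convexity of $s_A$ give a continuous map $\nu:X\setminus A\to B_{X^*}$ with $\langle\nu(x),x\rangle>s_A(\nu(x))$. Applying this to $\{0\}$ and dividing by $\langle\nu(x),x\rangle$, we obtain a map $\nu_0$ as in Lemma 2.2. Hence there is a continuous cotangent field $\theta$. For a fixed $a\in A$, the triple
$$\Big(x,\ \nu(x),\ \theta\Big(\frac{x-a}{\|x-a\|}\Big)\Big) \tag{2.3}$$
depends continuously on $x$ and lies locally in one set $W(M,\delta)$. Lemma 2.3 proves the first assertion.

Now assume (2.2), and put $u(x)=\inf_{a\in A}|x-a|^p$. This continuous convex function satisfies $u(x+h)+u(x-h)-2u(x)\le K|h|^p$. Consequently any subgradient $u'(x)$ satisfies
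$$0\le u(x+h)-u(x)-\langle u'(x),h\rangle\le K|h|^p.$$
For $|k|=|x-y|$ it follows that
$$\langle u'(y)-u'(x),k\rangle\le u(y+k)-u(y)-\langle u'(x),k\rangle\le2^pK|x-y|^p.$$
Thus $u'$ is $(p-1)$-Hölder. Since $u$ vanishes on $A$, the subgradient inequality also gives $\langle u'(x),x\rangle-s_A(u'(x))\ge u(x)$.

On a bounded set at positive distance from $A$, take $\nu$ to be a small constant multiple of $u'$. The same construction for $\{0\}$ gives a $(p-1)$-Hölder cotangent field. The triples (2.3) are then $(p-1)$-Hölder and lie in a single $W(M,\delta)$, so Lemma 2.3 applies. □

We turn to lower bounds. By (2.1), it suffices to prove them for outward fields.

**2.5. Lemma.** Suppose that $X$ has an $\omega$-continuous outward field $\theta$. After multiplying $\omega$ by a constant, we can extend $\theta$ to a map $\Theta:X\to B_{X^*}$ such that
$$\|\Theta(x)-\Theta(y)\|\le\omega(\|x-y\|),\qquad\langle\Theta(x),x\rangle\ge0,\qquad\|\Theta(x)\|=1\ \text{ if }\|x\|\ge1. \tag{2.4}$$

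Proof. Put $\Theta(0)=0$ and $\Theta(x)=\min\{1,\|x\|\}\,\theta(x/\|x\|)$. For $\|y\|\le\|x\|$, $x\ne0$ and $t=\|x-y\|$, we have
$$\|\Theta(x)-\Theta(y)\|\le\min\{1,t\}+C\min\{1,\|x\|\}\,\omega(2t/\|x\|)\le\big(\omega(1)^{-1}+2C\big)\omega(t).$$
The other properties are immediate. □

For $a\in\mathbb R^n$ write $|a|_p=(n^{-1}\sum|a_i|^p)^{1/p}$ and $|a|_\infty=\max|a_i|$. The space $X$ *contains $\ell_p^n$ uniformly* if there is $D\ge1$ such that, for every $n$, some linear map $J:\mathbb R^n\to X$ satisfies
$$|a|_p\le\|Ja\|\le D|a|_p. \tag{2.5}$$

All random variables below take finitely many values. The next lemma is the standard Poincaré inequality for geometric weights.

**2.6. Lemma.** Let $\xi$ have $n$ independent coordinates in $\{-m,\dots,m\}$, each with law $\mu(j)$ proportional to $2^{-|j|}$. Let $\xi''$ be an independent copy. There is a copy $\xi'$ of $\xi$ with $|\xi-\xi'|_\infty\le1$ such that every Hilbert space valued function $F$ satisfies
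$$\mathbb E\|F(\xi)-F(\xi'')\|^2\le48\,\mathbb E\|F(\xi)-F(\xi')\|^2.$$

Proof. Consider the chain on $\{-m,\dots,m\}$ which moves to a neighbour of smaller absolute value with probability $1/4$, moves to each neighbour of larger absolute value with probability $1/8$, and otherwise stays. Its transition operator $Q$ is self-adjoint on $L_2(\mu)$. Its spectrum is nonnegative because all holding probabilities exceed $1/2$.

For a real function $u$ and $j\ge1$,
$$\sqrt{\mu(j)}\,|u(j)-u(0)|\le\sum_{i=1}^j2^{-(j-i)/2}\sqrt{\mu(i)}\,|u(i)-u(i-1)|,$$
and similarly for $j\le-1$. Since $(1-2^{-1/2})^{-2}<12$, Young's convolution inequality gives
$$\operatorname{Var}_\mu u\le12\sum_{i\ne0}\mu(i)\,|u(i)-u(i-\operatorname{sign}i)|^2=48\,\langle u-Qu,u\rangle_{L_2(\mu)}.$$
Thus the eigenvalues of $Q$ on mean-zero functions lie in $[0,47/48]$. The same is true of $Q^{\otimes n}$. Obtain $\xi'$ from $\xi$ by one step of $Q^{\otimes n}$, and sum the resulting scalar inequality over the coordinates of $F$. □

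**2.7. Theorem.** Suppose that $X$ contains $\ell_\infty^n$ uniformly and that $S_{X^*}$ is uniformly homeomorphic to a subset of a Hilbert space. Then $X$ has no uniformly continuous outward field.

Proof. Suppose that $\Theta$ satisfies (2.4). Fix $\delta\in(0,1]$ with $\omega(\delta)\le1/4$, and put $\eta=\delta/(10D)$.

Let $\Phi$ be the uniform embedding of $S_{X^*}$. A uniformly continuous map on a sphere is bounded, so we may assume $\|\Phi\|\le1$. Choose $\kappa>0$ such that $\|\Phi f-\Phi g\|<\kappa$ implies $\|f-g\|<\eta/2$.

Take $\xi,\xi',\xi''$ from Lemma 2.6, and put $z=2J\xi/m$ and $z''=2J\xi''/m$. Then $\mathbb Ez=0$ and $\|z\|\le2D$. Set
$$\pi_{m,n}=\mathbb P(|\xi|_\infty<m),\qquad \beta_m=\sup\{\|\Phi f-\Phi g\|:\|f-g\|\le\omega(2D/m)\}.$$
We have $\beta_m\to0$ as $m\to\infty$. For fixed $m$, we have $\pi_{m,n}\to0$ as $n\to\infty$.

Let $y\in B_X$. If $|\xi|_\infty=m$, then $\|z+y\|\ge1$, and we put $F(\xi)=\Phi(\Theta(z+y))$. Otherwise put $F(\xi)=0$. Lemma 2.6 and Chebyshev's inequality give
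$$\mathbb P\big(\|\Theta(z+y)-\Theta(z''+y)\|\ge\eta/2\big)\le2\pi_{m,n}+48\kappa^{-2}(\beta_m^2+8\pi_{m,n}).$$
Choose $m$ and then $n$ so that the right side is at most $\eta/4$. Writing $f_y=\mathbb E\,\Theta(z+y)$, we obtain by Jensen's inequality
$$\mathbb E\|\Theta(z+y)-f_y\|\le\eta\qquad\forall y\in B_X.$$

In particular $\|f_0\|\ge1-\pi_{m,n}-\eta>1/2$. Choose $k\in B_X$ with $\langle f_0,k\rangle\ge1/2$, and let $y=-\delta k$. Since $\|f_y-f_0\|\le1/4$, we have $\langle f_y,y\rangle\le-\delta/4$. Using $\mathbb Ez=0$, we arrive at
$$0\le\mathbb E\langle\Theta(z+y),z+y\rangle=\langle f_y,y\rangle+\mathbb E\langle\Theta(z+y)-f_y,z\rangle\le-\frac\delta4+2D\eta<0,$$
a contradiction. □

This argument depends on the field being almost constant on a random vector, and the Hölder condition alone does not force that in $L_p[0,1]$. Indeed, for $1<p<2$, the Mazur map into $L_2$ followed by a linear isometry into $L_{p/(p-1)}$ is a uniform embedding of the sphere with Hölder exponent $p/2>p-1$. We shall therefore replace the constant vector $k$ by a polynomial in auxiliary random signs.

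We recall the notions needed. Let $\varepsilon=(\varepsilon_i)$ denote independent uniform signs, and write $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. The space $X$ has *cotype* $q\in[2,\infty)$ if, for all finite families,
$$\Big(\sum\|y_i\|^q\Big)^{1/q}\le C_q\Big\|\sum\varepsilon_iy_i\Big\|_q.$$
It has *nontrivial type* if $\|\sum\varepsilon_iy_i\|_r\le C(\sum\|y_i\|^r)^{1/r}$ for some $r>1$ and some $C$.

For $h:\{-1,1\}^n\to X$, let $R_dh$ be the part of degree $d$ in its Walsh expansion, and put $T_\rho=\sum_d\rho^dR_d$. We use the following theorem of Pisier [6].

*If $X$ has nontrivial type and $1<q<\infty$, there are $\beta\in(0,\pi/2)$ and $M$, independent of $n$, such that $\|T_{e^{-\zeta}}\|\le M$ on the complexification of $L_q(\{-1,1\}^n;X)$ whenever $|\arg\zeta|<\beta$.*

A *block form of degree $d$* is a polynomial
$$P(a)=\sum_{i_1\in I_1,\dots,i_d\in I_d}a_{i_1}\cdots a_{i_d}\,y_{i_1\dots i_d}\qquad(a\in\mathbb R^n),$$
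where $I_1,\dots,I_d$ are disjoint and the coefficients lie in $X$. A block form of degree $0$ is a constant.

**2.8. Lemma.** Let $X$ have nontrivial type, and let $2\le q<\infty$ and $0<\rho_0<1$. Obtain $\varepsilon'$ from $\varepsilon$ by changing each sign independently with probability $(1-\rho_0)/2$. Suppose that, for infinitely many $n$, we have maps $f_n:\{-1,1\}^n\to S_{X^*}$ with
$$\mathbb E\|f_n(\varepsilon)-f_n(\varepsilon')\|\le1/4.$$
Then there are $d\ge0$ and $c>0$ such that, for infinitely many of these $n$, some block form $P$ of degree $d$ satisfies
$$\|P(\varepsilon)\|_q\le1,\qquad\mathbb E\langle f_n(\varepsilon),P(\varepsilon)\rangle\ge c. \tag{2.6}$$

Proof. Choose $h_n(\varepsilon)\in B_X$ with $\langle f_n(\varepsilon),h_n(\varepsilon)\rangle\ge3/4$. The polynomials $g_n(\rho)=\mathbb E\langle f_n,T_\rho h_n\rangle$ satisfy
$$g_n(\rho_0)=\mathbb E\langle f_n(\varepsilon),h_n(\varepsilon')\rangle\ge1/2.$$
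By Pisier's theorem they are uniformly bounded on
$$\Omega=\{0\}\cup\{e^{-\zeta}:\zeta\ne0,\ |\arg\zeta|<\beta\}.$$
This set contains $(0,1)$ and the disc $|\rho|<e^{-\pi\cot\beta}$, and it is open and connected. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function which is not identically zero. One of its Taylor coefficients at $0$ is nonzero. Hence, for a fixed $d$ and infinitely many $n$,
$$|\mathbb E\langle f_n,R_dh_n\rangle|\ge c_0>0.$$
Cauchy's estimate also gives $\|R_dh_n\|_q\le M_d$, with $M_d$ independent of $n$. If $d=0$, rescaling finishes the proof.

For $d\ge1$ we use the usual decoupling by a random colouring. Colour the indices independently and uniformly with $d$ colours. For a colouring $\chi$, let $P_\chi$ consist of those terms of $R_dh_n$ which use every colour once. This is a block form, and its average over $\chi$ is $d!\,d^{-d}R_dh_n$. Some colouring therefore satisfies $|\mathbb E\langle f_n,P_\chi\rangle|\ge c_0\,d!\,d^{-d}$.

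For independent uniform signs $\tau_1,\dots,\tau_d$,
$$P_\chi(\varepsilon)=\mathbb E_\tau\big[\tau_1\cdots\tau_d\,(R_dh_n)\big((\tau_{\chi(i)}\varepsilon_i)_i\big)\big].$$
Thus $\|P_\chi(\varepsilon)\|_q\le M_d$, and we take $P=\pm P_\chi/M_d$. □

The linear case of the next lemma is a familiar consequence of cotype (cf. [7]).

**2.9. Lemma.** Let $X$ have cotype $q$, and let $N$ be a positive integer. Let $b_i\in\{0,1\}$ be independent of each other and of $\varepsilon$, with $\mathbb P(b_i=1)=1/N$. For $\lambda>0$ put $v_i=(1-\lambda b_i)\varepsilon_i$. Every block form $P$ of degree $d$ satisfies
$$\|P(v)-P(\varepsilon)\|_q\le\big[(1+C_q\lambda N^{-1/q})^d-1\big]\,\|P(\varepsilon)\|_q.$$

Proof. Given vectors $y_i$, distribute the indices independently and uniformly among $N$ classes. Let $Y_l$ be the sum of $\varepsilon_iy_i$ over class $l$. Each $Y_l$ has the law of $\sum b_i\varepsilon_iy_i$. For independent signs $\tau_l$, the sum $\sum\tau_lY_l$ has the law of $\sum\varepsilon_iy_i$. Applying cotype to $Y_1,\dots,Y_N$ and averaging gives
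$$\Big\|\sum b_i\varepsilon_iy_i\Big\|_q\le C_qN^{-1/q}\Big\|\sum\varepsilon_iy_i\Big\|_q. \tag{2.7}$$

By linearity in each block,
$$P(v)=\sum_{B\subset\{1,\dots,d\}}(-\lambda)^{|B|}P_B,$$
where $P_B$ is obtained from $P(\varepsilon)$ by replacing $\varepsilon_i$ with $b_i\varepsilon_i$ in the blocks indexed by $B$. Apply (2.7) to these blocks one at a time, conditionally on the others. This gives $\|P_B\|_q\le(C_qN^{-1/q})^{|B|}\|P(\varepsilon)\|_q$. Summing over nonempty $B$ proves the lemma. □

**2.10. Theorem.** Let $1<p<2\le q<\infty$ and $1/p+1/q>1$. Suppose that $X$ has nontrivial type and cotype $q$, and contains $\ell_p^n$ uniformly. If $X$ has an $\omega$-continuous outward field, then
$$\inf_{0<t\le1}\frac{\omega(t)}{t^{p-1}}>0.$$

Proof. Take $\Theta$ as in (2.4) and $J$ as in (2.5). Suppose that the infimum is zero. Taking $n=\lceil t^{-p}\rceil$ for suitable $t\to0$, we find a sequence of integers along which
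$$n^{1-1/p}\,\omega(n^{-1/p})\longrightarrow0. \tag{2.8}$$
All parameters chosen below will be independent of $n$.

We have $\|\Theta(x)-\Theta(y)\|^2\le2\omega(\|x-y\|)$. The Cauchy–Schwarz and Jensen inequalities therefore give, for arbitrary random vectors $Y,Y',k$,
$$|\mathbb E\langle\Theta(Y)-\Theta(Y'),k\rangle|\le\|k\|_2\sqrt{2\omega(\mathbb E\|Y-Y'\|)}. \tag{2.9}$$

(i) *A polynomial correlated with the field.* Put $f_n(\varepsilon)=\Theta(J\varepsilon)$. These functionals have norm one, since $\|J\varepsilon\|\ge1$. For $\rho_0$ sufficiently close to $1$,
$$\mathbb E\|f_n(\varepsilon)-f_n(\varepsilon')\|\le\omega\Big(2D\Big(\frac{1-\rho_0}2\Big)^{1/p}\Big)\le\frac14.$$
After passing to a subsequence, Lemma 2.8 gives fixed $d$ and $c$, and for each $n$ a block form $P$ satisfying (2.6).

(ii) *Two uncorrelated perturbations of the signs.* By hypothesis we can choose $\gamma$ with
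$$1-\frac1p<\gamma<\frac1q.$$
For a large integer $N$ put $\lambda=N^\gamma$ and $H=(N-\lambda)/(\lambda-1)$. Then
$$\lambda N^{-1/q}\to0,\qquad HN^{-1/p}\to0\qquad(N\to\infty). \tag{2.10}$$
With $b_i$ as in Lemma 2.9, define
$$z_i=(1+Hb_i)\varepsilon_i,\qquad v_i=(1-\lambda b_i)\varepsilon_i.$$
The choice of $H$ gives
$$\mathbb E\,z_iv_i=1+\frac{H-\lambda-H\lambda}{N}=0.$$

Since $|v_i|\le\lambda$, we can introduce signs $\sigma_i$ such that the triples $(\varepsilon_i,b_i,\sigma_i)$ are independent and
$$\mathbb E[\sigma_i\mid\varepsilon_i,b_i]=v_i/\lambda.$$
Then $\mathbb E\sigma_i=0$, so $\sigma$ is uniform on $\{-1,1\}^n$. Moreover $\mathbb Ez_i=\mathbb Ez_i\sigma_i=0$. As $\sigma_i$ takes only two values, this means
$$\mathbb E[z_i\mid\sigma_i]=0. \tag{2.11}$$

Put $k=\lambda^dP(\sigma)$. Then $\|k\|_2\le\lambda^d$, and conditional independence gives $\mathbb E[k\mid\varepsilon,b]=P(v)$. Also $\mathbb E\|Jz-J\varepsilon\|\le DHN^{-1/p}$. By (2.6), (2.9) and Lemma 2.9,
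$$\begin{aligned}\mathbb E\langle\Theta(Jz),k\rangle&=\mathbb E\langle\Theta(Jz),P(v)\rangle\\&\ge c-\sqrt{2\omega(DHN^{-1/p})}-\big[(1+C_q\lambda N^{-1/q})^d-1\big].\end{aligned}$$
Using (2.10), fix $N$ so large that the right side is at least $c/2$.

(iii) *The outward condition.* Fix $\delta>0$ with $\lambda^d\sqrt{2\omega(\delta\lambda^d)}\le c/4$, and put $Y=Jz-\delta k$. By (2.9), $\mathbb E\langle\Theta(Y),k\rangle\ge c/4$. Since $\langle\Theta(Y),Y\rangle\ge0$, we obtain
$$\mathbb E\langle\Theta(Y),Jz\rangle\ge\delta c/4. \tag{2.12}$$

(iv) *The opposite estimate.* Let $e_i$ be the coordinate vectors of $\mathbb R^n$. The vector $Y-z_iJe_i$ depends only on $\sigma$ and $(z_j)_{j\ne i}$. Given these variables, $z_i$ has mean zero by independence and (2.11). Hence
$$\mathbb E\langle\Theta(Y),Jz\rangle=\sum_{i=1}^n\mathbb E\big\langle\Theta(Y)-\Theta(Y-z_iJe_i),\,z_iJe_i\big\rangle.$$
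With $L=D(1+H)$ we have $\|z_iJe_i\|\le Ln^{-1/p}$. The sum is therefore at most
$$n\cdot Ln^{-1/p}\,\omega(Ln^{-1/p})\le L^2n^{1-1/p}\,\omega(n^{-1/p}).$$
This tends to zero by (2.8), contradicting (2.12). □

**2.11. Corollary.** Let $X$ be infinite-dimensional, and let $A\subset X$ be any nonempty bounded closed convex set.

(i) If $X=L_p(\mu)$, $1<p<\infty$, then $A$ is $\omega$-stable if and only if $\omega(t)\ge c\,t^{\min\{1,p-1\}}$ on $(0,1]$ for some $c>0$.

(ii) If $X$ is $c_0$, $C(K)$ or $L_\infty(\mu)$, then $A$ is not $\omega$-stable for any modulus.

The negative assertions already hold on each sphere $a+RS_X$ with $a\in A$ and $R>\operatorname{diam}A$.

Proof. Sufficiency in (i) is Theorem 2.4. For $p\ge2$, every modulus satisfies the stated inequality. For $p<2$, the space has type $p$ and cotype $2$ and contains every $\ell_p^n$ isometrically. Necessity then follows from (2.1) and Theorem 2.10.

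The spaces in (ii) contain $\ell_\infty^n$ uniformly, and their duals are $L_1$-spaces. The Mazur map $f\mapsto|f|^{1/2}\operatorname{sign}f$ is a uniform homeomorphism between the unit spheres of $L_1$ and $L_2$ over the same measure [8, Chapter 9]. Apply (2.1) and Theorem 2.7. □

**2.12. Remark 1.** The condition $1/p+1/q>1$ in Theorem 2.10 is exact. Put $p'=p/(p-1)$. The space $\ell_p\oplus\ell_{p'}$ has type $p$, has cotype $q$ for every $q\ge p'$, and contains $\ell_p$. Nevertheless, normalizing the linear map $(x,y)\mapsto(y,-x)$ gives a Lipschitz cotangent field.

The same formula works on $c_0\oplus\ell_1$. Thus the hypothesis on $S_{X^*}$ cannot be omitted from Theorem 2.7.

**2.13. Remark 2.** Although the exponent $p-1$ tends to zero as $p\to1$, singletons are Lipschitz stable in $\ell_1$ and in $L_1[0,1]$.

To see this, partition the underlying measure space into sets $I_1,I_2,\dots$ of positive measure. By separability, choose $g_j$ in the unit ball of $L_\infty$ with $\limsup_j\langle g_j,x\rangle=\|x\|$ for every $x$. Define
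$$\kappa(s,t)=g_j(t)=-\kappa(t,s)\qquad(s\in I_j,\ t\in I_i,\ i<j),$$
and let $\kappa=0$ on each $I_j\times I_j$. The operator $Tx(s)=\int\kappa(s,t)x(t)\,dt$ from $L_1$ to $L_\infty$ has norm at most one, and $\langle Tx,x\rangle=0$. On $I_j$,
$$|Tx-\langle g_j,x\rangle|\le2\sum_{i\ge j}\int_{I_i}|x|\longrightarrow0.$$
Hence $T$ is an isometry, and its restriction to the sphere is a Lipschitz cotangent field.

Since $L_1[0,1]$ has cotype $2$ and contains $\ell_p$ for $1<p<2$, nontrivial type cannot be omitted from Theorem 2.10.

**2.14. Remark 3.** Let $X$ be $L_p[0,1]$, $1<p<\infty$, or $C[0,1]$. For every $\eta>0$ there is a Lipschitz map $\theta:S_X\to S_{X^*}$ with $|\langle\theta(x),x\rangle|\le\eta$.

Indeed, let $Q:X\to\ell_2$ assign to a function its Rademacher coefficients. By Khintchine's inequality, $Q$ is bounded and $\|Q^*v\|\ge c\|v\|$ for some $c>0$. By [4], there is a Lipschitz map $r:\ell_2\to S_{\ell_2}$ equal to $y/\|y\|$ for $\|y\|\ge1$. Let $V$ be a skew-symmetric linear isometry of $\ell_2$, and put $v(y)=Vr(y/(c\eta))$. Then $|\langle v(y),y\rangle|\le c\eta$ for all $y$. We may take
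$$\theta(x)=\frac{Q^*v(Qx)}{\|Q^*v(Qx)\|}.$$
Thus both Theorems 2.7 and 2.10 become false if (1.1) is weakened to $\langle\theta(x),x\rangle\ge-\eta$.

## 3. AN APPLICATION TO SURROGATE REVERSE DUALITY

Keep the assumptions on $X$ and $A$. Fix $a\in A$ and $R>\operatorname{diam}A$. For a parameter $y\in a+RS_X$, consider the reverse convex problem
$$\sup\{-\|x-y\|:\ x\in X\setminus A\}. \tag{3.1}$$
Its surrogate reverse dual in the sense of [1, (3.9)], with one objective and normalized dual variables, is
$$\sup_{d\in S_{X^*}}\ \sup\{-\|x-y\|:\ \langle d,x\rangle=s_A(d)\}. \tag{3.2}$$
The unique solution of (3.1) is $x=y$, so the primal solution depends isometrically on the parameter. The dual solutions can be much less stable.

**3.1. Theorem.** Problems (3.1) and (3.2) have the same value, and an optimal $d$ can be chosen continuously in $y\in a+RS_X$. Moreover:

(i) If $X=L_p(\mu)$, $1<p<2$, it can be chosen $(p-1)$-Hölder, but not Hölder of any larger exponent.

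(ii) If $X=L_p(\mu)$, $2\le p<\infty$, it can be chosen Lipschitz.

(iii) If $X$ is $c_0$, $C(K)$ or $L_\infty(\mu)$, it cannot be chosen uniformly continuous.

Proof. The value of (3.1) is zero. By the formula for the distance to a hyperplane, the inner supremum in (3.2) equals $-|\langle d,y\rangle-s_A(d)|$. By Theorem 2.4, the dual value is zero and is attained. The selections of optimal dual solutions are therefore exactly the support separators of $A$ on $a+RS_X$. Apply Theorem 2.4 and Corollary 2.11. □

**3.2. Remark.** The results of [1–3] give existence for each fixed point, and the equality of values in Theorem 3.1 is a case of [1, Theorem 3.9]. Theorem 2.4 combines their segment argument with [4] and standard smoothness estimates.

The connection between Hölder norming functionals and smoothness is classical (see [9]). If $A$ has an interior point $a$, the field (2.1) satisfies $\langle\theta(x),x\rangle\ge c>0$, and the averaging in step (iv) of the proof of Theorem 2.10 already gives the exponent $p-1$. That argument uses only the subspaces $\ell_p^n$. By Remark 2.12, these subspaces alone give no obstruction when the margin is zero. The contribution of Theorem 2.10 is to treat zero margin, and hence every bounded $A$.

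The closest work to Theorem 2.7 known to us is that of Cheng, Cheng and Wang [10]. In connection with Property (H) of $c_0$, they determine the logarithmic growth of Lipschitz constants for maps of nonzero degree between finite-dimensional spheres. An outward field on $c_0$ has no such degree, since its finite-dimensional compressions may vanish. Our proof uses the translation by $-\delta k$ instead.

We have not treated the unbounded sets of [1, Theorem 2.6], nor determined which bounded sets in $L_1$ are stable.

## REFERENCES

[1] Tran Quoc Chien: Support separation theorems and their applications to vector surrogate reverse duality. Kybernetika *28* (1992), 2, 140–154.

[2] I. Singer: Extension with larger norm and separation with double support in normed linear spaces. Bull. Austral. Math. Soc. *21* (1980), 93–105.

[3] I. Singer: Minimization of continuous convex functionals on complements of convex subsets of locally convex spaces. Math. Operationsforsch. Statist. Ser. Optim. *11* (1980), 221–234.

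[4] Y. Benyamini and Y. Sternfeld: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Amer. Math. Soc. *88* (1983), 439–445.

[5] K. Ball, E. A. Carlen and E. H. Lieb: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. *115* (1994), 463–482.

[6] G. Pisier: Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. *115* (1982), 375–392.

[7] B. Maurey and G. Pisier: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. *58* (1976), 45–90.

[8] Y. Benyamini and J. Lindenstrauss: Geometric Nonlinear Functional Analysis, Vol. 1. American Mathematical Society, Providence 2000.

[9] R. Deville, G. Godefroy and V. Zizler: Smoothness and Renormings in Banach Spaces. Longman, Harlow 1993.

[10] L. Cheng, Q. Cheng and Y. Wang: On Property (H) of $c_0$ and Lipschitz problems of Gromov and Johnson. Preprint, arXiv:2609.15817 (2026).
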